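# On the Periods that Determine the IOS-Gain of a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis proved that, for a strictly causal and exponentially Input-to-State Stable linear system, the minimum Input-to-Output Stability (IOS) gain equals the minimum output asymptotic gain, and that periodic inputs suffice to compute both. We study how much of this survives without stability. For strictly causal continuous-time linear systems with measurable responses, both conclusions hold with no stability assumption. They still hold if one omits any set of periods of zero Hausdorff measure for the gauge $\varepsilon\ln(1/\varepsilon)$. This gauge is exact. We construct a strongly stable transport equation with infinite gain whose asymptotic gain is at most 1 for every period outside a closed set of locally finite measure for this gauge. Its impulse response can be $O(t^{-\rho})$ for any given $\rho<1/2$, whereas for square integrable responses any Lebesgue null set of periods may be omitted.

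## 1. Introduction

The effect of a bounded disturbance on a control system can be measured by a gain, which bounds the response at all times, or by an asymptotic gain, which bounds it in the limit. The interplay of the two notions is central to the theory of Input-to-State Stability (ISS); see [9,11]. For linear systems, Karafyllis [4, Theorem 4.3] proved that the minimum IOS-gain and the minimum Output Asymptotic Gain (OAG) coincide and are determined by periodic inputs. He assumed strict causality and exponential ISS. Periodic inputs were used in [5] to bound the asymptotic gains of a wave equation from below. Ponomarev, Gröll and Hagenmeyer [10] recently studied the asymptotic gain as a function of the period and computed it for stable finite-dimensional linear systems.

The proof in [4] repeats a nearly optimal pulse, with pauses long enough for the state to decay. It therefore measures a gain that is already known to be finite. It leaves open whether periodic experiments can *establish* that the gain is finite, and which periods must then be tried. We answer both questions for strictly causal linear systems with measurable responses.

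* No stability assumption is needed. Moreover, any set of periods of zero Hausdorff measure for the gauge $\varepsilon\ln(1/\varepsilon)$ may be omitted, for example any set of dimension less than one (Theorem 4.1).
* This is the exact limit. A strongly stable system can have infinite gain and yet have asymptotic gain at most 1 for all periods outside a closed set of locally finite measure for the same gauge (Theorem 4.2). Together, the two theorems characterize the gauges whose null sets can always be omitted (Corollary 4.3).

The gauge comes from harmonic analysis. The positive result uses a maximum principle of Dahlberg [2] and Berman [1]. The closest precedents of the example are due to Kozma and Olevskii, who discovered nontrivial trigonometric series that converge to zero almost everywhere and have a small anti-analytic part [6]. They obtained a square summable anti-analytic part with an exceptional set of finite $\varepsilon\ln(1/\varepsilon)$-measure [8, Theorem 3], and a rapidly decreasing one with a thicker exceptional set [7]. Our bound on a sup-norm gain needs an *absolutely summable* anti-analytic part *at the critical size*, which neither result provides. Our construction achieves this, and so also strengthens [8, Theorem 3] from $\ell^2$ to $\ell^1$ (Corollary 5.4).

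Section 2 fixes the class of systems and the gains. Section 3 gives an elementary example in which countably many periods reveal nothing about the gain. Section 4 states the main results and proves the positive one. Section 5 constructs the critical example, and Section 6 contains concluding remarks.

**Notation.**

* $\mathbb R_+=[0,+\infty)$. Functions on $\mathbb R_+$ are extended by zero to $\mathbb R$, and $(D_\tau f)(t)=f(t-\tau)$. Periodicity of an input always refers to $\mathbb R_+$.
* $\|f\|_p$ is the $L^p$ norm. For inputs, $\|u\|_\infty=\sup_{t\ge0}\|u(t)\|_U$. The space of continuous real functions on $\mathbb R_+$ that tend to zero at infinity is $C_0(\mathbb R_+)$.
* $|E|$ is the Lebesgue measure of $E$.
* A gauge is a continuous increasing function $\psi$, defined for small $\varepsilon\ge0$, with $\psi(0)=0$. Its Hausdorff measure is $\Lambda_\psi(E)=\lim_{\delta\to0}\inf\sum_j\psi(\operatorname{diam}E_j)$, where the infimum is over countable covers of $E$ by sets of diameter at most $\delta$. For $\psi(\varepsilon)=\varepsilon\ln(1/\varepsilon)$ we write $\Lambda$. Sets with $\Lambda(E)<+\infty$ are Lebesgue null, and locally Lipschitz maps preserve $\Lambda$-null sets.

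## 2. Notions for Linear Systems

We consider linear control systems $\Sigma=(X,Y,M(U),\phi,h)$ in the sense of [4, Definitions 2.1 and 2.2]. This class includes finite-dimensional systems, delay systems and many PDEs. We use only the following properties.

1. $X$, $Y$ and $U\ne\{0\}$ are real normed spaces, and $h:X\to Y$ is linear and continuous.
2. $M(U)$ is a vector space of locally bounded inputs $u:\mathbb R_+\to U$. For $u_1,u_2\in M(U)$ and $\tau>0$ it contains $u_1(\cdot+\tau)$, the concatenation $u_1\mathbf 1_{[0,\tau)}+D_\tau u_2$, and the $\tau$-periodic extension of $u_1|_{[0,\tau)}$.
3. The state $\phi(t,x,u)$ is defined for all $t\ge0$, is linear in $(x,u)$, and depends on $u$ only through $u|_{[0,t]}$. It satisfies $\phi(0,x,u)=x$ and $\phi(t+\tau,x,u)=\phi(t,\phi(\tau,x,u),u(\cdot+\tau))$.

The system is *strictly causal* if $\phi(t,0,u)$ depends only on $u|_{[0,t)}$. We write $y_u(t)=h(\phi(t,0,u))$. Strict causality gives $\phi(t,0,D_\tau u)=0$ for $t\le\tau$, and therefore

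$$y_{D_\tau u}=D_\tau y_u,\qquad \tau>0. \tag{2.1}$$

**Definition 2.1 (Gains):** *For a non-empty set $\mathcal P\subseteq(0,+\infty)$, define the following elements of $[0,+\infty]$, where $u$ ranges over the inputs with $\|u\|_\infty\le1$:*

$$\gamma=\sup_u\ \sup_{t\ge0}\|y_u(t)\|_Y,\qquad \gamma_{as}=\sup_u\ \limsup_{t\to+\infty}\|y_u(t)\|_Y,$$

$$\gamma_{\mathcal P}=\sup\Big\{\limsup_{t\to+\infty}\|y_u(t)\|_Y:\ u\text{ is }P\text{-periodic for some }P\in\mathcal P\Big\}.$$

Clearly $\gamma_{\mathcal P}\le\gamma_{as}\le\gamma$. For the stable systems of [4], $\gamma$ is the minimum IOS-gain and $\gamma_{as}$ is the minimum OAG. In general, $\gamma<+\infty$ is bounded-input bounded-output (BIBO) stability.

**Definition 2.2 (Pulse Responses):** *A pulse of length $T>0$ is an input $w$ with $\|w\|_\infty\le1$ that vanishes on $[T,+\infty)$. A pulse response is a function $a=\ell\circ y_w$, where $w$ is a pulse and $\ell$ is a linear functional on $Y$ of norm at most 1.*

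For a strictly causal system, the Hahn–Banach theorem gives

$$\gamma=\sup\{|a(T)|:\ T>0,\ a\text{ is a response to a pulse of length }T\}. \tag{2.2}$$

Our examples are transport equations on a half-line, with scalar input and output:

$$\frac{\partial x}{\partial t}(t,z)=\frac{\partial x}{\partial z}(t,z)+B(z)u(t),\quad z\ge0,\qquad y(t)=x(t,0). \tag{2.3}$$

Here $X=C_0(\mathbb R_+)$ with the sup norm, $B\in X$, and all locally bounded measurable inputs are allowed. The transition map is $\phi(t,x,u)(z)=x(z+t)+\int_0^tB(z+s)u(t-s)\,ds$. Consequently,

$$y_u(t)=\int_0^tB(s)u(t-s)\,ds,\qquad \gamma=\|B\|_1. \tag{2.4}$$

The pulse responses are continuous, and they belong to $L^p$ whenever $B$ does.

System (2.3) is strictly causal and satisfies $\|\phi(t,0,u)\|_X\le t\|B\|_\infty\|u\|_\infty$. It is also *strongly stable*: the norm of every unforced solution decreases to zero. Thus it meets all the hypotheses of [4, Theorem 4.3], except that this decay is not exponential.

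## 3. Motivating Example

Once exponential decay is lost, periodic inputs can be entirely misleading. The following example is built by a standard averaging device.

**Proposition 3.1:** *For every non-empty countable $\mathcal P\subset(0,+\infty)$ there is a function $B\in C_0(\mathbb R_+)$, belonging to $L^p$ for all $p>1$, such that (2.3) has $\gamma_{\mathcal P}=0$ and $\gamma=+\infty$.*

**Proof:** Enlarge $\mathcal P=\{P_1,P_2,\dots\}$ so that it contains the positive integers. Consider the commuting operators

$$F_{P,m}=I-\frac1m\sum_{i=1}^mD_{iP}=(I-D_P)\,\frac1m\sum_{i=1}^m\sum_{l=0}^{i-1}D_{lP}. \tag{3.1}$$

If $f$ is continuous with compact support, its translates $D_{iP}f$ have bounded overlap. Hence $\|F_{P,m}f-f\|_p\to0$ as $m\to\infty$, for $1<p\le\infty$.

Take a continuous $B_0$ with compact support in $(0,+\infty)$ and $\|B_0\|_\infty=1$. Put $B_k=F_{P_k,m_k}B_{k-1}$. Then $B_k=(I-D_{P_j})q_{j,k}$ for $j\le k$, where $q_{k,k}$ is given by (3.1) and $q_{j,k}=F_{P_k,m_k}q_{j,k-1}$ for $j<k$. Choose $m_k$ so large that

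$$\|B_k-B_{k-1}\|_p\le2^{-k-1}\quad(1+1/k\le p\le\infty),\qquad \|q_{j,k}-q_{j,k-1}\|_\infty\le2^{-k}\quad(j<k).$$

The limit $B=\lim B_k$ is non-zero and lies in $C_0(\mathbb R_+)$ and in every $L^p$ with $p>1$. For each $j$ it has the form $B=q_j-D_{P_j}q_j$ with $q_j\in C_0(\mathbb R_+)$. If $u$ is bounded and $P_j$-periodic, then (2.4) gives

$$y_u(t)=\int_{t-P_j}^tq_j(s)u(t-s)\,ds\to0.$$

So $\gamma_{\mathcal P}=0$. If $B$ were integrable, sinusoidal inputs would show that its continuous Fourier transform vanishes on $2\pi\mathbb Q$, which forces $B=0$. Hence $\gamma=+\infty$. ◁

The same proof works for sequences, with $P_k=k$. It gives a discrete-time convolution system that is not BIBO stable, although its response to *every* periodic input tends to zero. The next section shows that this cannot happen in continuous time.

## 4. Main Results

Our first result gives three situations in which a set of periods determines the gain.

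**Theorem 4.1:** *Let $\Sigma$ be a strictly causal linear control system, let $\mathcal P\subseteq(0,+\infty)$, and let $Q=(0,+\infty)\setminus\mathcal P$. Suppose that one of the following holds:*

**(a)** *$\gamma<+\infty$ and $\mathcal P$ is unbounded;*

**(b)** *all pulse responses belong to $L^2$, and $|Q|=0$;*

**(c)** *all pulse responses are Lebesgue measurable, and $\Lambda(Q)=0$.*

*Then $\gamma_{\mathcal P}=\gamma_{as}=\gamma$ in $[0,+\infty]$.*

Exponential ISS implies $\gamma<+\infty$, so case (a) contains the equalities of [4, Theorem 4.3]. Case (c) assumes no bound on the system at all. It shows that a finite asymptotic gain over periodic inputs implies BIBO stability, with the same constant.

Our second result shows that no more periods can be omitted.

**Theorem 4.2:** *For every $\rho\in(0,1/2)$ there exist $B\in C_0(\mathbb R_+)$, a compact set $K\subset[1,2]$ and a constant $C$ such that*

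$$|B(t)|\le C(1+t)^{-\rho}\quad\text{for }t\ge0,\qquad \big|K+[-\varepsilon,\varepsilon]\big|\le\frac{C}{\ln(1/\varepsilon)}\quad\text{for small }\varepsilon>0, \tag{4.1}$$

*and the following holds. The set*

$$Q=\{2\pi j/\omega:\ \omega\in K,\ j=1,2,\dots\}$$

*is closed and has finite $\Lambda$-measure in every bounded interval. With $\mathcal P=(0,+\infty)\setminus Q$, system (2.3) satisfies*

$$\gamma_{\mathcal P}\le1,\qquad \gamma_{as}=\gamma=+\infty.$$

**Corollary 4.3:** *For a gauge $\psi$, the following are equivalent.*

**(i)** *The equality $\gamma_{\mathcal P}=\gamma$ holds for every strictly causal linear control system with measurable pulse responses and every non-empty $\mathcal P\subseteq(0,+\infty)$ whose complement in $(0,+\infty)$ is $\Lambda_\psi$-null.*

**(ii)** $\displaystyle\liminf_{\varepsilon\to0^+}\frac{\psi(\varepsilon)}{\varepsilon\ln(1/\varepsilon)}>0.$

**Remark 4.4:**

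**(i)** The other two cases of Theorem 4.1 are sharp on the $L^p$ scale. By Proposition 3.1, the hypothesis $\gamma<+\infty$ in (a) cannot be replaced by the hypothesis that the pulse responses lie in every $L^p$ with $p>1$. By Theorem 4.2 with $\rho>1/p$, the space $L^2$ in (b) cannot be replaced by $L^p$ for any $p>2$.

**(ii)** Strict causality cannot be dropped. The scalar system $\phi(t,x,u)=e^{-t}(x-u(0))+u(t)$, $h(x)=x$, with locally bounded measurable inputs, is exponentially ISS. It has $\gamma=2$ and $\gamma_{as}=1$.

We need the following special case of a theorem of Berman [1, Corollary to Theorem 5], which is restated in [8, Theorem B]. See also Dahlberg [2].

**Maximum Principle:** *Let $F$ be analytic in the unit disc, with $|F(z)|\le C/(1-|z|)$. Suppose that $\limsup_{r\to1^-}|F(r\zeta)|\le c$ for all $\zeta$ on the unit circle outside a $\Lambda$-null set. Then $|F|\le c$ in the disc.*

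We now prove Theorem 4.1 and Corollary 4.3. Theorem 4.2 is proved in Section 5.

**Proof of Theorem 4.1:** We may assume $\gamma_{\mathcal P}<+\infty$. Fix a pulse $w$ of length $T$ and a response $a=\ell\circ y_w$. By (2.2), it suffices to show that $|a(T)|\le\gamma_{\mathcal P}$.

Let $P\in\mathcal P$ with $P>T$. By causality and (2.1), the $P$-periodic extension $u$ of $w$ satisfies $\ell\circ y_u=a_P$, where

$$a_P(t)=\sum_{k\ge0}a(t-kP).$$

For each $t$ this is a finite sum. We have $\limsup_{t\to+\infty}|a_P(t)|\le\gamma_{\mathcal P}$. Evaluating at $t=T+mP$ and letting $m\to\infty$ gives

$$|a(T)|\le\gamma_{\mathcal P}+\sum_{k\ge1}|a(T+kP)|. \tag{4.2}$$

It remains to find periods in $\mathcal P$ for which the last sum is arbitrarily small.

*Case (a).* Let $0\le t_1<\dots<t_m$ have gaps at least $T$. The inputs $\sum_j\pm D_{t_m-t_j}w$ have norm at most 1, and their responses at time $t_m$ show that $\sum_j|a(t_j)|\le\gamma$. Put $\alpha_i=\sup\{|a(t)|:iT\le t<(i+1)T\}$. Treating even and odd $i$ separately gives $\sum_i\alpha_i\le2\gamma$. The sum in (4.2) is at most $\sum_{i\ge P/T}\alpha_i$, which tends to zero as $P\to+\infty$.

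*Cases (b) and (c).* The main task is to prove that $a$ is integrable.

*Step 1: $a$ is bounded.* For any $P\in\mathcal P$ with $P>T$ we have $a=a_P-D_Pa_P$. So $a$ is bounded on some half-line $[t_0,+\infty)$. Now take $P\in\mathcal P$ with $P>\max(t_0,T)$, and take $m$ such that $a_P$ is bounded on $[mP,+\infty)$. The identity

$$a(t)=a_P(t+mP)-\sum_{k=1}^ma(t+kP),\qquad 0\le t<P,$$

shows that $a$ is also bounded on $[0,P)$.

*Step 2: periodic test functions.* Let $P\in\mathcal P$ with $P>T$. Write $P=m\tau$, with $m$ an integer and $T\le\tau\le2T$. For each choice of signs, the $P$-periodic extension of $\sum_{j=0}^{m-1}\pm D_{j\tau}w$ is an input of norm at most 1. Since there are finitely many choices,

$$\limsup_{t\to+\infty}\sum_{j=0}^{m-1}|a_P(t-j\tau)|\le\gamma_{\mathcal P}.$$

Integration over $[R-\tau,R]$ gives $\limsup_{R\to+\infty}\int_{R-P}^R|a_P|\le2T\gamma_{\mathcal P}$.

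Let $f:\mathbb R\to\mathbb C$ be continuous and $P$-periodic, with $|f|\le1$. Then

$$S(R):=\int_0^Ra(t)f(t)\,dt=\int_{R-P}^Ra_P(t)f(t)\,dt,$$

so $\limsup_{R\to+\infty}|S(R)|\le2T\gamma_{\mathcal P}$. For $\operatorname{Re}\zeta>0$, integration by parts gives $\int_0^\infty af e^{-\zeta t}dt=\zeta\int_0^\infty S(R)e^{-\zeta R}dR$. Hence, with $c=3T\gamma_{\mathcal P}$,

$$\limsup_{\zeta\to0,\ |\operatorname{Im}\zeta|\le\operatorname{Re}\zeta}\ \Big|\int_0^\infty a(t)f(t)e^{-\zeta t}dt\Big|\le c. \tag{4.3}$$

The constant $c$ does not depend on $P$.

*Step 3: the Laplace transform of $a$ is bounded.* By Step 1, $H(s)=\int_0^\infty a(t)e^{-st}dt$ is analytic for $\operatorname{Re}s>0$, and $|H(s)|\le\|a\|_\infty/\operatorname{Re}s$. Let

$$E=\{0\}\cup\{\pm2\pi j/P:\ P\in Q,\ j=1,2,\dots\}.$$

If $\omega\notin E$, then every period of $f(t)=e^{-i\omega t}$ belongs to $\mathcal P$. So $\limsup|H(i\omega+\zeta)|\le c$ as $\zeta\to0$ in the sector of (4.3).

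In case (b) we have $|E|=0$, and $H$ belongs to the Hardy space $H^2$ of the half-plane. It is then the Poisson integral of its boundary values, so $|H|\le c$.

In case (c) we have $\Lambda(E)=0$. The function $F(z)=H\big(\frac{1-z}{1+z}\big)$ satisfies $|F(z)|\le2\|a\|_\infty/(1-|z|)$. Every radius, except the one ending at $-1$, is mapped to a curve that meets the imaginary axis orthogonally. The Maximum Principle gives $|H|\le c$.

In both cases, $H(i\omega):=\lim_{\sigma\to0^+}H(\sigma+i\omega)$ exists for almost every $\omega$, by Fatou's theorem.

*Step 4: $a$ is integrable.* We pass from periodic to compactly supported test functions by averaging Riemann sums, in the spirit of de Leeuw's transference [3]. Let $f$ be smooth with compact support in $(0,+\infty)$ and $|f|\le1$. Put $\varphi(\omega)=\int f(t)e^{i\omega t}dt$ and $G(\omega)=\varphi(\omega)H(i\omega)$. For large $P$ and $\nu=2\pi/P$, the periodization

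$$\sum_{k\in\mathbb Z}f(t+kP)=\frac{\nu}{2\pi}\sum_{k\in\mathbb Z}\varphi(k\nu)e^{-ik\nu t}$$

is bounded by 1. For almost every small $\nu>0$, we have $P\in\mathcal P$ and all the limits $H(ik\nu)$ with $k\ne0$ exist. Apply (4.3) to the periodization, with real $\zeta$. Since $\varphi$ decreases rapidly and $|H|\le c$, we obtain

$$\Big|\sum_{k\ne0}G(k\nu)\Big|\le\frac{2\pi c}{\nu}+c|\varphi(0)|. \tag{4.4}$$

For $x>0$ let $W(x)=\sum_{x/2\le k\le x}1/k$, the sum being over integers. Then $0\le W\le2$, and $W(x)\to\ln2$ as $x\to+\infty$. Integrating (4.4) over $\nu\in[\varepsilon,2\varepsilon]$ gives

$$\Big|\int_{\mathbb R}G(\omega)\,W(|\omega|/\varepsilon)\,d\omega\Big|\le2\pi c\ln2+\varepsilon c|\varphi(0)|.$$

Letting $\varepsilon\to0$ gives $|\int G|\le2\pi c$. On the other hand, Fourier inversion gives

$$\int_0^\infty a(t)f(t)\,dt=\lim_{\sigma\to0^+}\frac1{2\pi}\int_{\mathbb R}\varphi(\omega)H(\sigma+i\omega)\,d\omega=\frac1{2\pi}\int_{\mathbb R}G(\omega)\,d\omega.$$

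Since $f$ was arbitrary, $\|a\|_1\le c$.

*Step 5: choice of the period.* For $L>T$,

$$\int_L^{2L}\sum_{k\ge1}|a(T+kP)|\,dP=\int_0^\infty|a(T+s)|\,W(s/L)\,ds\le2c.$$

Inequality (4.2) holds for almost every $P\in[L,2L]$. Averaging it gives $|a(T)|\le\gamma_{\mathcal P}+2c/L$, and we let $L\to+\infty$. ◁

**Proof of Corollary 4.3:** If (ii) holds, then $\Lambda_\psi$-null sets are $\Lambda$-null, and Theorem 4.1(c) gives (i).

For the converse, let $K$ be the set of Theorem 4.2. By (4.1), it meets $O\big(1/(\varepsilon\ln(1/\varepsilon))\big)$ intervals of a grid of mesh $\varepsilon$. For each $j$, the same is then true of its Lipschitz image $Q_j=\{2\pi j/\omega:\omega\in K\}$. Hence

$$\Lambda_\psi(Q_j)\le C_j\liminf_{\varepsilon\to0^+}\frac{\psi(\varepsilon)}{\varepsilon\ln(1/\varepsilon)}. \tag{4.5}$$

If (ii) fails, then $Q=\bigcup_jQ_j$ is $\Lambda_\psi$-null, and the system of Theorem 4.2 violates (i). ◁

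## 5. A Transport Equation with a Critical Set of Periods

We seek a non-zero function $s=B+b$ whose Fourier transform is supported on a set of critical size, where $B$ is causal and decays and $b$ is integrable on $\mathbb R$. On periodic inputs whose harmonics avoid that set, $B$ will act asymptotically like the bounded filter $-b$.

The Fourier transform is built by repeatedly multiplying by a factor that removes about half of the support. Each multiplication creates large terms at positive times. We flatten these terms with a correction supported on a very small set of frequencies, and then treat the correction by the same procedure.

*5.1. Preliminaries*

Fix $\rho\in(0,1/2)$. Let $\kappa$ be a power of 2 with $\kappa(1-2\rho)\ge3$, and put $r=2\kappa+3$. In Sections 5.1 and 5.2, $n$ is a large number, and $C$ denotes constants that depend only on $\rho$.

For a smooth compactly supported $f:\mathbb R\to\mathbb C$ and $L>0$, put

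$$\check f(t)=\frac1{2\pi}\int f(\omega)e^{i\omega t}d\omega,\qquad \|f\|_{[L]}=\int(1+|t|/L)^r|\check f(t)|\,dt.$$

This norm is submultiplicative and is non-increasing in $L$.

For a smooth $2\pi$-periodic function $g(v)=\sum_jg_je^{-ijv}$, put $[g]=\sum_j(1+|j|)^r|g_j|$. Then $[g]\le C\max_{j\le r+2}\|g^{(j)}\|_\infty$. For $N>0$,

$$\big(f\,g(N\cdot)\big)^\vee=\sum_jg_jD_{jN}\check f,\qquad \|f\,g(N\cdot)\|_{[N]}\le[g]\,\|f\|_{[N]}. \tag{5.1}$$

Finally, let $\|f\|_*$ be the infimum of

$$\sup_{t\ge0}(1+t)^\rho|B(t)|+\|b\|_1$$

over all decompositions $\check f=B+b$ into complex functions, where $b\in L^1(\mathbb R)$ and $B$ is continuous on $\mathbb R_+$ and zero on $(-\infty,0)$.

The halving factor comes from the exponential of an analytic function, as in [6,7,8].

**Lemma 5.1:** *For all large $n$ there are smooth $2\pi$-periodic functions $\theta,g,d$ such that $\theta=1+g-d$ and:*

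**(i)** *$g_j=0$ for $j\le0$;*

**(ii)** *$[\theta]\le e^n$, $[g]\le e^n$ and $[d]\le n^{-3}e^{-n}$;*

**(iii)** *$\theta$ vanishes outside $I+2\pi\mathbb Z$, where $I$ is a closed interval of length $\pi(1+4n^{-1/2})$.*

**Proof:** Put $\delta=n^{-1/2}$. By mollifying indicators of arcs at scale $\delta$, we obtain smooth periodic functions $\zeta,\zeta_1$ with values in $[0,1]$ and the following properties. The function $\zeta$ has mean $(1+\delta)/2$ and is supported on an arc of length $\pi(1+2\delta)$. The function $\zeta_1$ equals 1 on that arc and is supported on an arc of length $\pi(1+4\delta)$. Their derivatives up to order $r+4$ are bounded by $n^C$.

The function $V=2n\zeta-n-\sqrt n$ has mean zero. So $\Phi(v)=2\sum_{j\ge1}V_je^{-ijv}$ has real part $V$, and its derivatives up to order $r+2$ are bounded by $n^C$. Define

$$g=e^\Phi-1,\qquad \theta=\zeta_1e^\Phi,\qquad d=(1-\zeta_1)e^\Phi.$$

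Properties (i) and (iii) are clear. We have $|e^\Phi|\le e^{n-\sqrt n}$ everywhere, and $|e^\Phi|=e^{-n-\sqrt n}$ on the support of $d$. Differentiating gives $[\theta],[g]\le n^Ce^{n-\sqrt n}$ and $[d]\le n^Ce^{-n-\sqrt n}$. This proves (ii) for large $n$. ◁

*5.2. The Splitting Step*

**Definition 5.2 (Blocks):** *A block of level $n$ is a pair $(f,J)$, where $J\subseteq[1,2]$ is a union of at most $e^{\kappa n}$ closed intervals, $f$ is a smooth function vanishing outside $J$, and $\|f\|_{[e^{\kappa n}]}\le e^n$. The cost of the block is $n|J|$.*

**Lemma 5.3:** *For all large $n$ and every block $(f,J)$ of level $n$, there are a block $(f_1,J_1)$ of level $2n$ and a block $(f_2,J_2)$ of level $4\kappa n$ such that $J_1,J_2\subseteq J$ and*

$$2n|J_1|+4\kappa n|J_2|\le(1+4n^{-1/2})\,n|J|+n^{-2}, \tag{5.2}$$

$$\|f_1+f_2-f\|_*\le n^{-2}. \tag{5.3}$$

**Proof:** Put $N=e^{2\kappa n}$ and $M=e^{-n}N$, so that $e^{\kappa n}\le M\le N$. Take $\theta,g,d,I$ from Lemma 5.1. Let $\eta$ be a smooth $2\pi$-periodic function of mean 1 that vanishes outside $[0,n^{-4}]+2\pi\mathbb Z$, with derivatives of orders $0,\dots,r+2$ bounded by $n^C$. Define $\mu(\omega)=\eta(M\omega^2)$ and

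$$f_1=f\,\theta(N\cdot),\qquad J_1=\{\omega\in J:\ N\omega\in I+2\pi\mathbb Z\},$$

$$f_2=-f\mu\,g(N\cdot),\qquad J_2=\{\omega\in J:\ M\omega^2\in[0,n^{-4}]+2\pi\mathbb Z\}.$$

*The sets.* The set $J_1$ consists of at most $e^{\kappa n}+N/(2\pi)+2\le N$ intervals. Counting periods of length $2\pi/N$ in each component of $J$ gives

$$|J_1|\le\tfrac12(1+4n^{-1/2})|J|+2\pi e^{\kappa n}/N.$$

The condition defining $J_2$ selects at most $M$ intervals in $[1,2]$, each of length at most $n^{-4}/M$. So $J_2$ consists of at most $e^{\kappa n}+M\le N$ intervals, and $|J_2|\le n^{-4}$. These bounds give (5.2) for large $n$.

*The norms.* Fix a smooth $\chi$ supported in $(0,3)$ and equal to 1 on $[1,2]$. For $j\le r+2$, the $j$-th derivatives of $\chi\mu$ and $\chi(1-\mu)$ are bounded by $n^CM^j$. Integration by parts gives

$$|(\chi\mu)^\vee(t)|+|(\chi(1-\mu))^\vee(t)|\le n^C(1+|t|/M)^{-r-2}. \tag{5.4}$$

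In particular, $\|\chi\mu\|_{[N]}\le n^CM$. Since $f=f\chi$, (5.1) yields

$$\|f_1\|_{[N]}\le e^{2n},\qquad \|f_2\|_{[N]}\le n^Ce^{2n}M\le e^{4\kappa n}.$$

Thus both pairs are blocks of the stated levels.

*The error.* With $F=f(1-\mu)$ we have

$$f_1+f_2-f=F\,g(N\cdot)-f\,d(N\cdot). \tag{5.5}$$

The second term satisfies $\|f\,d(N\cdot)\|_*\le\|f\,d(N\cdot)\|_{[N]}\le n^{-3}$.

For the first term we claim that

$$|\check F(t)|\le n^Ce^n\min\big\{M^{-1/2},\ (1+|t|/M)^{-r}\big\}. \tag{5.6}$$

Since $\eta$ has mean 1, we have $1-\mu(\omega)=-\sum_{j\ne0}\eta_je^{-ijM\omega^2}$, with $\sum|\eta_j|\le n^C$. For real $\lambda\ne0$, multiplying $f$ by $e^{-i\lambda\omega^2}$ convolves $\check f$ with the Fresnel kernel, which has constant modulus $(4\pi|\lambda|)^{-1/2}$. As $\|\check f\|_1\le e^n$, this gives the first bound in (5.6). The second follows by convolving (5.4) with $|\check f|$, because $\|f\|_{[M]}\le e^n$.

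We have $(M/N)^r=e^{-3n}/N$. Using the first bound of (5.6) for $|t|\le N$ and the second for $|t|\ge N$, we get

$$\int_{|t|\ge N}|\check F(t)|\,dt\le n^Ce^{-2n},\qquad \sup_t\,(1+|t|/N)|\check F(t)|\le n^Ce^nM^{-1/2}. \tag{5.7}$$

By Lemma 5.1(i), the inverse transform of $F\,g(N\cdot)$ is $\xi(t)=\sum_{j\ge1}g_j\check F(t-jN)$. For $t<0$, all the arguments $t-jN$ lie below $-N$. Therefore

$$\int_{-\infty}^0|\xi(t)|\,dt\le[g]\,n^Ce^{-2n}\le n^Ce^{-n}.$$

For $t\ge0$ and $j\ge1$ we have $(1+t)^\rho\le N^\rho(1+j)(1+|t-jN|/N)$. So (5.7) also gives

$$\sup_{t\ge0}(1+t)^\rho|\xi(t)|\le n^Ce^{2n}N^\rho M^{-1/2}=n^Ce^{(5/2-\kappa(1-2\rho))n}\le n^Ce^{-n/2}.$$

Splitting $\xi$ at $t=0$ shows that $\|F\,g(N\cdot)\|_*\le n^Ce^{-n/2}$. With (5.5), this proves (5.3) for large $n$. ◁

*5.3. The Limit System*

**Proof of Theorem 4.2:** Fix a smooth $f_0$ supported in $[1,2]$ with $\check f_0(0)=1$. Choose $n_0$ so large that Lemma 5.3 applies for all $n\ge n_0$, that $(f_0,[1,2])$ is a block of level $n_0$, and that

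$$\int_0^1|\operatorname{Re}\check f_0(t)|\,dt>4n_0^{-2}. \tag{5.8}$$

Put $n_k=2^kn_0$. Let the family $\mathcal F_0$ consist of this one block. Obtain $\mathcal F_{k+1}$ from $\mathcal F_k$ by replacing each block of level $n_k$ with the two blocks of Lemma 5.3, and keeping the other blocks at their assigned levels. Since $\kappa$ is a power of 2, induction shows that $\mathcal F_k$ has at most $2^k$ blocks, with levels in $\{n_k,2n_k,4n_k,\dots,2\kappa n_k\}$.

*The set $K$.* By (5.2), the total cost $c_k$ of $\mathcal F_k$ satisfies

$$c_{k+1}\le(1+4n_k^{-1/2})\,c_k+2^kn_k^{-2}.$$

Both $\sum n_k^{-1/2}$ and $\sum2^kn_k^{-2}$ converge, so $\bar c=\sup_kc_k$ is finite.

Let $K_k$ be the union of the sets in $\mathcal F_k$. These compact sets decrease, and we put $K=\bigcap_kK_k$. We have $|K_k|\le\bar c/n_k$, and $K_k$ consists of at most $2^k\exp(2\kappa^2n_k)$ intervals. Put $\varepsilon_k=\exp(-3\kappa^2n_k)$. For $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$,

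$$\big|K+[-\varepsilon,\varepsilon]\big|\le\frac{\bar c}{n_k}+2^{k+1}\exp(-\kappa^2n_k)=O(1/n_k),\qquad \ln(1/\varepsilon)\le6\kappa^2n_k.$$

This proves the second estimate in (4.1). In particular $|K|=0$. The covering bound (4.5) uses only this estimate, and it gives $\Lambda(Q_j)<+\infty$. Each $Q_j$ is a compact subset of $[\pi j,2\pi j]$. Hence $Q$ is closed and has locally finite $\Lambda$-measure.

*The function $B$.* Let $S_k$ be the sum of the functions in $\mathcal F_k$. It is supported in $K_k$, and (5.3) gives $\|S_{k+1}-S_k\|_*\le2^{-k}n_0^{-2}$. Choose for each increment a decomposition of size at most twice this bound, and sum. It follows that $\check S_k$ converges, as a tempered distribution, to a function

$$\sigma=\check f_0+B_1+b_1,\qquad \sup_{t\ge0}(1+t)^\rho|B_1(t)|+\|b_1\|_1\le4n_0^{-2}, \tag{5.9}$$

where $B_1$ is continuous on $\mathbb R_+$ and zero on $(-\infty,0)$. The Fourier transform of $\sigma$ is supported in $K$.

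Put $s=\operatorname{Re}\sigma$, $B=\operatorname{Re}B_1$ and $b=s-B\in L^1(\mathbb R)$. By (5.8) and (5.9), $s\ne0$. The Fourier transform of $s$ is supported in $K\cup(-K)$. Multiplying $s$, $B$ and $b$ by a positive constant, we may assume $\|b\|_1\le1$. The first estimate in (4.1) holds.

If $B$ were integrable, then so would be $s$. Its Fourier transform would then be a continuous function supported on a null set, which forces $s=0$. Thus $\gamma=\|B\|_1=+\infty$. Theorem 4.1(c), applied with all periods, gives $\gamma_{as}=+\infty$.

*Periodic inputs.* Let $P\in\mathcal P$. Then $1-e^{-i\omega P}$ has no zero on $K\cup(-K)$. Choose a smooth compactly supported function $m$ that equals $(1-e^{-i\omega P})^{-1}$ near this set, and put $q=s*\check m$. Since $s=B+b$, the function $q$ is continuous and tends to zero at $\pm\infty$. Comparing Fourier transforms gives $s=q-D_Pq$ almost everywhere.

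Let $u$ be $P$-periodic with $\|u\|_\infty\le1$. For $t,L>0$,

$$\int_{-L}^ts(z)u(t-z)\,dz=\int_{t-P}^tq(z)u(t-z)\,dz-\int_{-L-P}^{-L}q(z)u(t-z)\,dz.$$

Letting $L\to+\infty$ and using (2.4), we obtain

$$y_u(t)=\int_{t-P}^tq(z)u(t-z)\,dz-\int_{-\infty}^tb(z)u(t-z)\,dz.$$

The first term tends to zero as $t\to+\infty$. The second has modulus at most $\|b\|_1\le1$. Hence $\gamma_{\mathcal P}\le1$. ◁

*5.4. A Consequence for Trigonometric Series*

**Corollary 5.4:** *There is a non-zero distribution $S$ on the circle, supported on a compact set of finite $\Lambda$-measure, such that $\widehat S(j)\to0$ as $j\to+\infty$ and $\sum_{j<0}|\widehat S(j)|<+\infty$.*

**Proof:** Let $\sigma$ be as in (5.9) and $\chi$ as in (5.4), with $\chi=1$ on a neighbourhood of $[1,2]$. Then $\sigma=\sigma*\check\chi$ almost everywhere, and we use this continuous representative. The numbers $\sigma(j)$, $j\in\mathbb Z$, are the Fourier coefficients of the non-zero distribution $S=\lim_kS_k(-\,\cdot)$ on $\mathbb R/2\pi\mathbb Z$, which is supported in $-K$.

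Since $\check\chi$ decreases rapidly, the samples of $(\check f_0+b_1)*\check\chi$ are absolutely summable. The samples of $B_1*\check\chi$ tend to zero as $j\to+\infty$. They decrease rapidly as $j\to-\infty$, because $B_1$ is bounded and vanishes on $(-\infty,0)$. Finally, $\Lambda(K)<+\infty$ by (4.1). ◁

## 6. Concluding Remarks

For strictly causal continuous-time linear systems with measurable pulse responses, the equalities of [4] need no stability assumption. Stability only reduces the number of periods that must be tested. Any unbounded set suffices if the gain is known to be finite, and almost all periods suffice if the pulse responses are square integrable. In general, $\varepsilon\ln(1/\varepsilon)$ is the exact Hausdorff gauge for the periods that may be omitted.

Corollary 4.3 characterizes gauges and not individual sets of periods. A description of the individual sets is left open, as is the question of whether measurability can be removed from Theorem 4.1(c).

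## References

[1] R. D. Berman, "Boundary Limits and an Asymptotic Phragmén–Lindelöf Theorem for Analytic Functions of Slow Growth", *Indiana University Mathematics Journal*, 41, 1992, 465–481.

[2] B. E. J. Dahlberg, "On the Radial Boundary Values of Subharmonic Functions", *Mathematica Scandinavica*, 40, 1977, 301–317.

[3] K. de Leeuw, "On $L_p$ Multipliers", *Annals of Mathematics*, 81, 1965, 364–379.

[4] I. Karafyllis, "On the Relation of IOS-Gains and Asymptotic Gains For Linear Systems", arXiv:2001.06636, 2020.

[5] I. Karafyllis, M. Kontorinaki and M. Krstic, "Boundary-to-Displacement Asymptotic Gains for Wave Systems With Kelvin-Voigt Damping", arXiv:1807.06549, 2018.

[6] G. Kozma and A. Olevskii, "A Null Series with Small Anti-Analytic Part", *Comptes Rendus Mathématique*, 336, 2003; arXiv:math/0510403.

[7] G. Kozma and A. Olevskii, "Analytic Representation of Functions and a New Quasi-Analyticity Threshold", *Annals of Mathematics*, 164, 2006; arXiv:math/0406261.

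[8] G. Kozma and A. Olevskii, "Singular Distributions, Dimension of Support, and Symmetry of Fourier Transform", *Annales de l'Institut Fourier*, 63, 2013; arXiv:1004.3631.

[9] A. Mironchenko and F. Wirth, "Characterizations of Input-to-State Stability for Infinite-Dimensional Systems", arXiv:1701.08952, 2017.

[10] A. Ponomarev, L. Gröll and V. Hagenmeyer, "Period-Aware Asymptotic Gain with Application to a Periodically Forced Synchronization Circuit", arXiv:2603.24600, 2026.

[11] E. D. Sontag and Y. Wang, "New Characterizations of Input-to-State Stability", *IEEE Transactions on Automatic Control*, 41, 1996, 1283–1294.
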